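\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}

\title[The Capacity of Sequence Reconstruction]{The Capacity of Sequence Reconstruction over the Deletion Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We study Levenshtein's reconstruction problem for words of length $n$ over a fixed alphabet of size $q$, when the number $t$ of deletions may be close to $n$. We ask for the largest code admitting a number $N$, of unrestricted size, such that every codeword has at least $N$ distinct channel outputs and any $N$ of them identify it. We determine the rate of this code up to $o(1)$ for every $t<n$. For $t=\lfloor\delta n\rfloor$ with $0<\delta<1$ fixed, there is a threshold at $\delta=1-1/(qH_q)$, where $H_q$ is the $q$th harmonic number: the optimal redundancy is $\Theta(\log n)$ below it and $\Theta(n)$ above it. For binary codes the threshold is $2/3$, and the capacity beyond it is $1-\delta+\delta h((1-\delta)/\delta)$, where $h$ is the binary entropy. For each fixed $\delta$, the capacity is attained with a decoder that is linear in the size of its input, and lists of subexponential size do not increase it.
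\end{abstract}
\maketitle

\section{Introduction}
In Levenshtein's reconstruction model \cite{Lev1,Lev2}, a codeword passes through several noisy channels, and the receiver has to recover it from $N$ distinct outputs chosen by an adversary. For the channel that deletes $t$ symbols, the possible outputs of $x$ form the deletion ball $\cD_t(x)$, the set of subsequences of $x$ of length $n-t$.

Much of the work on this channel fixes the code and asks for $N$. Levenshtein \cite{Lev2} answered this question for the code consisting of all words. Gabrys and Yaakobi \cite{GY} treated binary single-deletion-correcting codes, and Pham, Goyal, and Kiah \cite{PGK} found the asymptotic answer for fixed $t$ and any minimum distance; see \cite{SG,WLF} for recent extensions. Zhu \cite{Zhu} determined the largest intersection of $\ell$ binary deletion balls for $n\ge t+\ell-1$, and hence the number of outputs that guarantees a list of size $\ell-1$. In the opposite direction, Cai, Kiah, Nguyen, and Yaakobi \cite{CKNY} fixed $N$ and designed codes for a single error.

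When $t$ is proportional to $n$, a new difficulty appears: a word may not have as many outputs as these formulas ask for. For binary words and $t\ge n/2$, Levenshtein's number is $2^{n-t}+1$, which no word can supply. The same saturation occurs at the boundary of the range in \cite{Zhu}, where the proof has to deal with words that contain every word of a given length. This leads to a question that comes before the count of outputs. How large can a code be if reconstruction is to be possible at all?

Let $\Sigma=\{0,\dots,q-1\}$. We call $\cC\subseteq\Sigma^n$ an \emph{$(n,t,N,L)$-reconstruction code} if
\begin{enumerate}
\item[(i)] $|\cD_t(x)|\ge N$ for every $x\in\cC$, and
\item[(ii)] $|\cD_t(x_1)\cap\dots\cap\cD_t(x_{L+1})|<N$ for all distinct $x_1,\dots,x_{L+1}\in\cC$.
\end{enumerate}
Condition (ii) is the usual one, and says that $N$ outputs leave at most $L$ candidates. Condition (i) says that every codeword can be received; without it, every code would qualify for large $N$. Let $M_q(n,t,L)$ be the largest size of such a code over all $N\ge1$. For $2\le r\le q$ and $\alpha\ge0$, put $H_r=1+\frac12+\dots+\frac1r$ and
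$$
A_r(z)=\prod_{i=0}^{r-1}\frac{(r-i)z}{1-iz},\qquad
R_r(\alpha)=\inf_{\frac1r\le z<\frac1{r-1}}\bigl(\alpha\log_qA_r(z)-\log_q z\bigr).
$$
Our main result is the following.

\begin{theorem}\label{thm:main}
Fix $q\ge2$ and $0<\delta<1$. Let $t=\lfloor\delta n\rfloor$ and $\delta_q=1-1/(qH_q)$.
\begin{enumerate}
\item[(a)] For $1\le L\le q^n$,
$$\log_qM_q(n,t,L)=\max\{nR_q(1-\delta),\ \log_qL\}+o(n).$$
Here $R_q(1-\delta)=1$ if $\delta\le\delta_q$, and $\log_q(q-1)<R_q(1-\delta)<1$ if $\delta>\delta_q$.
\item[(b)] If $\delta<\delta_q$ and $1\le L\le\sqrt n$, then
$$\tfrac12\log_qn-O(\log\log n)\le n-\log_qM_q(n,t,L)\le O(\log n).$$
\end{enumerate}
For $L=1$, the rate in \textup{(a)} and the redundancy $O(\log n)$ in \textup{(b)} are attained by codes that can be decoded from $N$ outputs in $O(nN)$ operations.
\end{theorem}

For $q=2$ we have $\delta_2=2/3$, and the capacity for $\delta\ge2/3$ is
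$$R_2(1-\delta)=1-\delta+\delta\,h\Bigl(\frac{1-\delta}{\delta}\Bigr),$$
where $h$ is the binary entropy. It still exceeds $0.55$ at $\delta=0.9$. With a single output, in contrast, positive rate is possible for $\delta<\sqrt2-1$ \cite{BGH} and is lost before $\delta$ reaches $1/2$ \cite{GHL}. For $q=4$ the threshold is $22/25$.

For $q\ge3$ the capacity does not tend to zero as $\delta\to1$. The next theorem covers all output lengths and shows where the remaining rate is lost.

\begin{theorem}\label{thm:all}
Fix $q\ge2$ and let $L=q^{o(n)}$. Uniformly for $1\le k\le n$,
$$\frac1n\log_qM_q(n,n-k,L)=\sum_{j=1}^{q-1}\Bigl[R_{q-j+1}\Bigl(\frac{(k/j)^j}{n}\Bigr)-\log_q(q-j)\Bigr]+o(1).$$
In particular, if $1\le j\le q-1$ and $k=\lfloor n^\theta\rfloor$ for a fixed $\theta\in(\frac1{j+1},\frac1j)$, the optimal rate tends to $\log_q(q-j)$.
\end{theorem}

We use several known ideas. Having the same subsequences up to a given length is Simon's congruence \cite{Simon}, and we study it through H\'ebrard's arch factorization \cite{Heb}; see \cite{PSVV} for the length needed to single out one word. The constant $qH_q$ is known to govern when a random word contains all words of a given length \cite{ABSG}. Lemma~\ref{lem:form} and the nested separators in Theorem~\ref{thm:short} follow the method by which Karandikar, Kufleitner, and Schnoebelen \cite{KKS} estimated the number of Simon classes of words of unrestricted length. Our decoder is a variant of the voting algorithms in \cite{Lev2,BKKM}. The monotonicity implied by \eqref{eq:flip} is due to Liron and Langberg \cite{LL} for $q=2$.

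\emph{Our Contributions.} The first contribution is the exact capacity, for every alphabet and every number of deletions. The second is a stability estimate for deletion balls. Distinct balls do not suffice for a reconstruction code, since one ball may contain another and one value of $N$ must serve all codewords. We show in Lemma~\ref{lem:key} that a vote among the outputs is won by a margin that is within a polynomial factor of the size of the ball or of its complement, whichever is smaller. Consequently a single checksum of $O(\log n)$ bits, a rounded form of the ball size, is enough. Below the threshold, the same estimate shows that logarithmic redundancy is necessary. Our codes use almost the whole ball, and we make no claim about the best rate for a prescribed smaller $N$.

\section{Preliminaries and Tools}
Throughout, $k=n-t$, and implied constants may depend on $q$ and on the other fixed parameters. We write $y\preceq x$ if $y$ is a subsequence of $x$, and $\cS_i(x)$ for the set of subsequences of length $i$. Thus $\cD_t(x)=\cS_k(x)$. A \emph{factor} is a block of consecutive letters. A word is \emph{$m$-dense} if each of its factors of length $m$ contains every letter of the alphabet.

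An \emph{arch} is a word that contains every letter, while none of its proper prefixes does. Every word $x$ is uniquely a concatenation of arches followed by a \emph{tail} that misses some letter. Let $\iota(x)$ be the number of arches. Then $\iota(x)$ is the largest $i$ with $\cS_i(x)=\Sigma^i$. Indeed, each arch can supply any letter, whereas the last letters of the arches, followed by a letter missing from the tail, do not form a subsequence. Hence $\iota$ is invariant under reversal, and $\iota(uv)\ge\iota(u)+\iota(v)$.

A subsequence of $u$ is \emph{left-tight} if it is not a subsequence of any proper prefix of $u$, and \emph{right-tight} if it is not a subsequence of any proper suffix. Let $F_u(i)$ and $B_u(i)$ count the left-tight and the right-tight subsequences of length $i$. A \emph{chain} of $u$ with $i$ steps is a sequence $0=p_0<\dots<p_i=|u|$ such that the letter in position $p_s$ does not occur in the \emph{gap} $\{p_{s-1}+1,\dots,p_s-1\}$. Greedy embedding from the left is a bijection between left-tight subsequences and chains. All statements about chains have mirror images for right-tight subsequences.

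\begin{lemma}\label{lem:chain}
Let $u$ be $m$-dense. Every gap of a chain of $u$ has fewer than $m$ positions, and adding the first position of a nonempty gap gives another chain. If $\iota(u)+m\le i\le|u|$, then $u$ has a chain with $i$ steps.
\end{lemma}
\begin{proof}
A gap misses a letter, and the second assertion follows from the definition. The ends of the arches and all positions of the tail form a chain with fewer than $\iota(u)+m$ steps. Now add positions one at a time.
\end{proof}

Splitting an arch at the first occurrences of its letters shows that $A_r(z)$ is the generating function of arches over $r$ letters, counted by length. We have $A_r(1/r)=1$. On $[\frac1r,\frac1{r-1})$ the function
$$\mu_r(z)=\frac{zA_r'(z)}{A_r(z)}=\sum_{i=0}^{r-1}\frac1{1-iz}$$
increases from $rH_r$ to infinity. Hence $R_r(\alpha)=\log_qr$ for $\alpha\ge1/(rH_r)$. For smaller $\alpha>0$ the infimum is attained where $\mu_r(z)=1/\alpha$, and lies strictly between $R_r(0)=\log_q(r-1)$ and $\log_qr$. As a finite-valued infimum of nondecreasing affine functions, $R_r$ is nondecreasing and continuous on $[0,\infty)$. We set $R_r(\infty)=\log_qr$.

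\begin{lemma}\label{lem:count}
Fix $2\le r\le q$ and $0<\beta\le1/(rH_r)$. There is $m=O(\log n)$ such that the set $\cG_r(n,\beta)$ of $m$-dense words of length $n$ over $r$ letters with at most $\beta n+n^{2/3}$ arches has size at least $q^{nR_r(\beta)-o(n)}$. If $\beta=1/(rH_r)$, it contains all but an $O(1/n)$ fraction of the $r^n$ words.
\end{lemma}
\begin{proof}
Choose $z$ with $\mu_r(z)=1/\beta$. Concatenate independent arches, giving the arch $w$ probability $z^{|w|}/A_r(z)$, and let $x$ be the prefix of length $n$. The length of an arch has mean $1/\beta$ and an exponential tail. So, with probability $1-O(1/n)$, the first $n$ arches have length at most $m/2$ for a suitable $m=O(\log n)$, and $|\iota(x)-\beta n|\le n^{2/3}$. In this event $x\in\cG_r(n,\beta)$. Each particular $x$ has probability $O(z^nA_r(z)^{-\iota(x)})$. Therefore the event contains at least $z^{-n}A_r(z)^{\beta n}q^{-o(n)}$ words. For $z=1/r$ the word $x$ is uniformly distributed.
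\end{proof}

\section{The Largest Reconstruction Codes}

\subsection{The Lower Bound}
We first describe the decoder, which does not depend on the code. It recovers the word from left to right. Suppose that it has found the prefix $u$. An output \emph{votes} for the letter $c$ if it has the form $y'cy''$, where $y'$ is left-tight in $u$. The decoder appends to $u$ the letter with the most votes.

For each output it is enough to maintain its longest prefix that is a subsequence of $u$. An output has a left-tight prefix exactly when $u$ is empty or this longest prefix grew in the last round. Thus the decoder takes $O(nN)$ operations.

For a position $d$ of $x$, write $x=uav$ with $|u|=d-1$ and $a\in\Sigma$, and put
$$W_d(s)=\sum_{i+j=s-1}F_u(i)B_v(j).$$

\begin{lemma}\label{lem:vote}
The decoder recovers $x$ from every subset of $\cS_k(x)$ that omits fewer than $\min_dW_d(k)$ words.
\end{lemma}
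\begin{proof}
Suppose that $u$ has been found correctly. The whole ball casts $\sum_{i+j=k-1}F_u(i)|\cS_j(v)|$ votes for $a$. In a vote $y'cy''$ for $c\ne a$, the word $y''$ is a subsequence of a proper suffix of $v$. So $c$ receives at most $\sum_{i+j=k-1}F_u(i)(|\cS_j(v)|-B_v(j))$ votes, and $a$ leads by at least $W_d(k)$.
\end{proof}

To bound $W_d(k)$, we will show that many words only just fail to be subsequences of $x$, and then convert them into the pairs counted by $W_d$. The conversion makes the words slightly longer. The next lemma restores their length.

\begin{lemma}\label{lem:short}
Let $w$ be $m$-dense with $|w|\le n$, and let $1\le K\le n$ and $0\le s<3m$ be integers. If $i\ge\iota(w)+8mn/K$, then $F_w(i)\le nq^KF_w(i-s)$. The same holds for $B_w$.
\end{lemma}
\begin{proof}
Cut a chain with $i$ steps into consecutive pieces of $K$ steps, the last possibly shorter. There are at most $2n/K$ pieces. They are chains of factors $w_1,w_2,\dots$ whose concatenation is $w$, and $\sum_l\iota(w_l)\le\iota(w)$. Hence, for some $l$, piece $l$ has at least $\iota(w_l)+4m$ steps. By Lemma~\ref{lem:chain} we can replace it by a chain of $w_l$ with exactly $s$ fewer steps. The original subsequence is determined by the new one, the index $l$, and the letters of the removed piece.
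\end{proof}

\begin{lemma}\label{lem:key}
Let $x\in\Sigma^n$ be $m$-dense, and let $k,K\le n$ be positive integers with $K(k-1-\iota(x))\ge16mn$. Put $\pi=|\cS_k(x)|/q^k$ and $\gamma=1/(4m^3n^2q^K)$. Then, for every $d$,
$$W_d(k)\ge\gamma\,q^k\pi(1-\pi)>0 .$$
\end{lemma}
\begin{proof}
Since $\iota(x)<k\le n$, we have $0<\pi<1$. For a word $w$, let $T_w(j)$ count the words $yc$ with $|y|=j$, $c\in\Sigma$, $y\preceq w$ and $yc\not\preceq w$. Then $T_w(j)=q|\cS_j(w)|-|\cS_{j+1}(w)|$, so $T_w(j)$ does not change when $w$ is reversed.

Consider the $k+1$ factors of length $k$ of a uniformly random word of length $2k$. With probability $\pi(1-\pi)$, the first is a subsequence of $x$ and the last is not. In that case some factor is a subsequence and the next is not, and together they span a word counted by $T_x(k)$. A union bound gives
\begin{equation}\label{eq:iso}
T_x(k)\ge q^{k+1}\pi(1-\pi)/k .
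\end{equation}

Next, every $m$-dense word $w$ satisfies
\begin{equation}\label{eq:TF}
qF_w(j)\le T_w(j)\le q\sum_{s=0}^{m-1}F_w(j+s).
\end{equation}
The first inequality holds because no letter can be appended to a left-tight subsequence. For the second, let $yc$ be counted by $T_w(j)$. The part of $w$ after the greedy embedding of $y$ misses $c$, so it has length $s<m$. Appending it to $y$ gives a left-tight subsequence, which together with $s$ and $c$ determines $yc$. By reversal, \eqref{eq:TF} also holds for $B_w$. Therefore
\begin{equation}\label{eq:FB}
F_v(j)\le\sum_{s=0}^{m-1}B_v(j+s).
\end{equation}

Now take a chain of $x$ with $k'$ steps, and let $p$ be its last point before $d$. Add those of the positions $p+1,\dots,d$ that are absent. By Lemma~\ref{lem:chain} we have added $s<m$ positions, and the result is a chain through $d-1$ and $d$. It splits into a chain of $u$, one step, and a chain of $v$. The original chain is determined by the new one, by $s$, and by whether $d$ was added. Thus
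\begin{equation}\label{eq:split}
F_x(k')\le2\sum_{s=0}^{m-1}\ \sum_{i+j=k'+s-1}F_u(i)F_v(j).
\end{equation}
Combining \eqref{eq:TF}, \eqref{eq:split} and \eqref{eq:FB}, we obtain
$$T_x(k)\le2qm^3\max_{0\le s<3m}W_d(k+s).$$

In each term of $W_d(k+s)$ we have $(i-\iota(u))+(j-\iota(v))\ge k-1-\iota(x)\ge16mn/K$. So Lemma~\ref{lem:short} applies to $F_u(i)$ or to $B_v(j)$, and $W_d(k+s)\le2nq^KW_d(k)$. Together with \eqref{eq:iso}, this proves the lemma.
\end{proof}

\begin{theorem}\label{thm:code}
Fix $0<\beta\le1/(qH_q)$ and $\varepsilon>0$. For large $n$ and $(\beta+\varepsilon)n\le k\le n$, there is an $(n,n-k,N,1)$-reconstruction code, for some $N$, of size at least $|\cG_q(n,\beta)|/n^{O(1)}$. The decoder above recovers each codeword from any $N$ of its outputs.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:key} applies to all $x\in\cG_q(n,\beta)$ with $K=\lceil32m/\varepsilon\rceil=O(\log n)$, so that $1/\gamma=n^{O(1)}$. Give $x$ the checksum
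$$\Bigl\lfloor\log_{1+\gamma}\frac{|\cS_k(x)|}{q^k-|\cS_k(x)|}\Bigr\rfloor .$$
It takes $O(n/\gamma)$ values. Let $\cC$ be a largest subset of $\cG_q(n,\beta)$ on which it is constant, and let $N=\pi_0q^k$ be the smallest ball size in $\cC$. For $x\in\cC$ we have $\frac{\pi}{1-\pi}<(1+\gamma)\frac{\pi_0}{1-\pi_0}$, and so
$$\pi-\pi_0=\pi(1-\pi_0)-\pi_0(1-\pi)<\gamma\pi_0(1-\pi)\le\gamma\pi(1-\pi).$$
By Lemmas~\ref{lem:vote} and~\ref{lem:key}, any $N$ outputs of $x$ are decoded to $x$. In particular, they cannot all be outputs of another codeword.
\end{proof}

For shorter outputs we reserve some letters as separators.

\begin{theorem}\label{thm:short}
Let $2\le j\le q-1$, $k=o(n)$ and $(k/j)^j/n\to\alpha\in(0,\infty]$. Then $\log_qM_q(n,n-k,1)\ge nR_{q-j+1}(\alpha)-o(n)$.
\end{theorem}
\begin{proof}
Put $r=q-j+1$. Fix $0<\beta<\alpha$ with $\beta\le1/(rH_r)$, and let $b=\lfloor(\beta n)^{1/j}\rfloor$. There is $0<\varepsilon<1$ such that $k\ge(j+2\varepsilon)b$ for large $n$. Denote the last $j-1$ letters of $\Sigma$ by $\#_1,\dots,\#_{j-1}$.

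A word of level $0$, or \emph{leaf}, is a word over the first $r$ letters. A word of level $i$ consists of $b$ words of level $i-1$ separated by $b-1$ copies of $\#_i$. A word of level $j-1$ has $b^{j-1}$ leaves and $b^{j-1}-1=o(n)$ separators. Fix the leaf lengths, as equal as possible, so that the total length is $n$. Each leaf then has length $n'=(1+o(1))b/\beta$, and we choose it from $\cG_r(n',\beta)$. By Lemma~\ref{lem:count}, this gives at least $q^{nR_r(\beta)-o(n)}$ words $x$.

We claim that their balls are distinct. Consider the leaf reached by taking, for each $i$, part number $c_i$ of the word of level $i$. Put
$$p=\#_{j-1}^{c_{j-1}-1}\cdots\#_1^{c_1-1},\qquad p'=\#_1^{b-c_1}\cdots\#_{j-1}^{b-c_{j-1}} .$$
Embedding $p$ greedily from the left and $p'$ greedily from the right leaves exactly this leaf between them. So $pyp'\preceq x$ if and only if $y$ is a subsequence of the leaf. Let $k'=\lceil(1+\varepsilon)b\rceil$. For $|y|=k'$ we have $|pyp'|\le k$, and $\cS_k(x)$ determines all shorter subsequences of $x$. Hence it determines the subsequences of length $k'$ of the leaf. The leaf has at most $(1+o(1))b$ arches and is $O(\log b)$-dense, and $k'\le n'$ because $\beta\le1/3$. Lemmas~\ref{lem:vote} and~\ref{lem:key}, over $r$ letters and with $K=n'$, therefore recover it. This proves the claim.

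Keep the words with the most frequent ball size $N$. This loses a factor of at most $q^k=q^{o(n)}$, and two distinct sets of size $N$ share fewer than $N$ elements. Finally, let $\beta$ increase to $\min\{\alpha,1/(rH_r)\}$.
\end{proof}

\subsection{The Upper Bound}
We first bound the rate, and then prove the logarithmic bound on the redundancy. By (i) and (ii), at most $L$ codewords can have the same ball, so for the rate we count balls. Write $x\sim_kx'$ if $x$ and $x'$ have the same subsequences of length at most $k$. Put $J_0(k)=1$ and $J_j(k)=(k/j+2)^j$ for $j\ge1$.

\begin{lemma}\label{lem:form}
Let $1\le j<q$ and $k\ge1$. For every word $x$ over $q$ letters there is a word $x'\sim_kx$ with $|x'|\le|x|$ of the following form. It consists of at most $J_{j-1}(k)$ factors separated by single letters. Each factor is a word over some alphabet of $q-j+1$ letters, and with respect to these alphabets the factors have at most $J_j(k)$ arches in total.
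\end{lemma}
\begin{proof}
If $x$ has more than $k$ arches, replace it by its first $k$ arches. This settles $j=1$. For $j\ge2$ we use induction on $j$. Write $x=w_1a_1\cdots w_sa_sw_{s+1}$, where $s\le k$, the words $w_ia_i$ are the arches, and $w_{s+1}$ is the tail. Each $w_i$ is a word over $q-1$ letters. Apply the induction hypothesis to it with $j-1$ and $k'=k-s+1\ge1$, obtaining $w_i'\sim_{k'}w_i$.

Replace the $w_i$ by the $w_i'$ one at a time. Since $w_i$ and $w_i'$ contain the same letters, arches remain arches. So at each stage the word is $uw_iv$ with $\iota(u)+\iota(v)\ge s-1$. Given $y$ with $|y|\le k$, remove its longest prefix that is a subsequence of $u$, and then the longest suffix of the rest that is a subsequence of $v$. The remainder $y_0$ has length at most $k'$, and for every $w$ we have $y\preceq uwv$ if and only if $y_0\preceq w$. Hence each replacement preserves the class of the word under $\sim_k$.

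Finally, $(s+1)+k'=k+2$, so the inequality between arithmetic and geometric means gives $(s+1)J_{i-1}(k')\le J_i(k)$ for all $i\ge1$. The cases $i=j-1$ and $i=j$ are the two required bounds.
\end{proof}

\begin{theorem}\label{thm:balls}
Let $1\le j<q$, $k^{j-1}=o(n)$ and $(k/j)^j/n\to\alpha\in[0,\infty]$. The number of words of length at most $n$ that have the form in Lemma~\ref{lem:form} is at most $q^{nR_{q-j+1}(\alpha)+o(n)}$. The same bound holds for the number of distinct balls $\cS_k(x)$ with $x\in\Sigma^n$.
\end{theorem}
\begin{proof}
Put $r=q-j+1$ and fix $\frac1r\le z<\frac1{r-1}$. There are $o(n)$ factors. So there are $q^{o(n)}$ ways to choose their number, their alphabets, the separating letters, and the number of arches in each factor, given that the total is at most $n$. The generating function of tails over $r$ letters is at most $r/(1-(r-1)z)$. For each such choice, the sum of $z^{|x'|}$ over the corresponding words is therefore at most $q^{o(n)}A_r(z)^{J_j(k)}$. As $z<1$, the number of words is at most $q^{o(n)}z^{-n}A_r(z)^{J_j(k)}$. If $\alpha=\infty$, take $z=1/r$. Otherwise $J_j(k)/n\to\alpha$, and we take the infimum over $z$. The statement about balls follows from Lemma~\ref{lem:form}.
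\end{proof}

We turn to the redundancy below the threshold. The idea is that few codewords can have a ball much larger than $N$, because their subsequences of length $n-1$ would still have $N$ outputs. On the other hand, a Sperner-type argument shows that few words have a ball size close to $N$.

Fix $k$ and write $S(w)=|\cS_k(w)|$. Let $P_c^u(i)$ count the words $y\in\cS_i(u)$ with $yc\not\preceq u$, and let $Q_c^v(j)$ count the words $y\in\cS_j(v)$ with $cy\not\preceq v$. For two sequences $f,g$ put $f*g=\sum_{i+j=k-1}f(i)g(j)$. Directly from the definitions, for $a\ne b$,
\begin{equation}\label{eq:PQ}
P_a^{ua}=F_{ua},\quad P_b^{ua}=P_b^u+F_{ua},\quad Q_b^{bv}=B_{bv},\quad Q_a^{bv}=Q_a^v+B_{bv}.
\end{equation}

\begin{lemma}\label{lem:id}
Let $a\ne b$ be letters, and let $\bar v$ be $v$ with $a$ and $b$ interchanged. Then
\begin{align}
S(uav)-S(uv)&=P_a^u*Q_a^v,\label{eq:ins}\\
S(uabv)-S(uaa\bar v)&=P_b^u*Q_a^v.\label{eq:flip}
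\end{align}
\end{lemma}
\begin{proof}
Split a word after its longest prefix $y'\preceq u$. It is a subsequence of $uav$ but not of $uv$ exactly when the rest is $ay''$ with $y''\preceq v$ and $ay''\not\preceq v$. This gives \eqref{eq:ins}. The same splitting shows that, for any words $u'$ and $v'$,
$$S(u'v')=S(u')+\sum_{c\in\Sigma}\ \sum_{i+j=k-1}P_c^{u'}(i)\bigl(|\cS_j(v')|-Q_c^{v'}(j)\bigr).$$
Interchanging $a$ and $b$ in $v'$ only interchanges $Q_a^{v'}$ and $Q_b^{v'}$. It therefore decreases this expression by $(P_b^{u'}-P_a^{u'})*(Q_a^{v'}-Q_b^{v'})$. Take $u'=ua$ and $v'=bv$, and use \eqref{eq:PQ}.
\end{proof}

\begin{theorem}\label{thm:log}
Fix $0<\delta<\delta_q$ and let $t=\lfloor\delta n\rfloor$. Then
$$M_q(n,t,L)=O\Bigl(q^n\Bigl(\frac Ln+\frac{\log^2n}{\sqrt n}\Bigr)\Bigr).$$
\end{theorem}
\begin{proof}
Let $\cC$ be an $(n,t,N,L)$-reconstruction code. A \emph{site} of $x$ is a factorization $x=uabv$ in which $a\ne b$, the word $u$ ends with $ba$, and $v$ begins with $b$. Let $\cC'$ consist of the codewords that lie in $\cG_q(n,1/(qH_q))$ and have at least $n/(10q^5)$ sites. By Lemma~\ref{lem:count} and a Chernoff bound for disjoint blocks of length five, $|\cC\setminus\cC'|=O(q^n/n)$. As in Theorem~\ref{thm:code}, Lemma~\ref{lem:key} applies to all words of $\cC'$ with $m=O(\log n)$ and $1/\gamma=n^{O(1)}$. It suffices to show that these words have $O(q^n(L+\sqrt n\log^2n))$ sites in total.

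Call a site of a word of $\cC'$ \emph{critical} if $S(uav)<N$ and $S(ubv)<N$. By (ii), a word $w$ of length $n-1$ with $S(w)\ge N$ is a subsequence of at most $L$ codewords. Such a codeword and $w$ determine the run in which a letter was deleted, and a run has two ends. So at most $2Lq^{n-1}$ sites are not critical.

Consider a critical site $x=uabv$, and put
$$\Delta=S(x)-N\ge0,\qquad E=S(x)-S(uaa\bar v),\qquad Y=S(uav)-S(uv).$$
Since $u$ ends with $a$ and $v$ begins with $b$, equations \eqref{eq:PQ} give $P_a^u=F_u\le P_b^u$ and $B_v\le Q_a^v$. Also $B_{bv}(j)=B_v(j-1)$. Let $W=F_u*B_{bv}$, which is $W_d(k)$ for $d=|u|+1$. By Lemma~\ref{lem:id} and \eqref{eq:PQ},
$$F_u*B_v\le Y\le E,\qquad S(x)-S(ubv)=Y+W .$$
The number $W$ counts pairs consisting of a chain of $u$ and a mirrored chain of $v$, with $k-2$ steps in total. Such a pair omits $t$ positions, so it has at least $t/m$ nonempty gaps. By Lemma~\ref{lem:chain} it extends in at least $t/m$ ways to a pair with $k-1$ steps, and each of those arises at most $k$ times. Hence $W\le(km/t)\,F_u*B_v$.

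Put $\kappa=1+km/t=O(\log n)$, so that $Y+W\le\kappa Y$. Since the site is critical, $\Delta<Y+W$ and $Y<N$. Using also Lemma~\ref{lem:key} and $S(x)\ge N$, we get
\begin{equation}\label{eq:crit}
\Delta<\kappa\min\{E,N\},\qquad E\ge\frac W\kappa\ge\frac\gamma{2\kappa}\min\{N,\ q^k-S(x)\}.
\end{equation}

We now partition $\Sigma^n$ into Boolean cubes. Start with the list $(0,\dots,q-1)$ and read a word from left to right, recording the rank of each letter in the list and then moving that letter to the front. This is a bijection from $\Sigma^n$ to $\{1,\dots,q\}^n$. A cube is obtained by fixing the first rank and all ranks greater than $2$, with their positions, and letting the other ranks vary in $\{1,2\}$. Lowering one of these ranks from $2$ to $1$ changes a word $uabv$ into $uaa\bar v$. By \eqref{eq:flip}, it never increases $S$. At a site the displayed letter $b$ has rank $2$, so the critical sites correspond to distinct downward edges, which we also call critical.

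Suppose that a descending path in a cube uses critical edges leaving $x_1,\dots,x_s$, in this order, where $s\ge3$. Let $\Delta_i$ and $E_i$ be the corresponding quantities, and put $U=\min\{N,q^k-S(x_2)\}>0$. By \eqref{eq:crit},
$$0\le\Delta_{i+1}\le\Delta_i-E_i\le(1-1/\kappa)\Delta_i .$$
Since $q^k-S(x_2)\ge E_1$, we have $\Delta_1<\kappa U$. Also $\Delta_{s-1}\ge E_{s-1}\ge\gamma U/(2\kappa)$. It follows that
$$s\le2+\kappa\ln(2\kappa^2/\gamma)=O(\log^2n).$$

In a cube of dimension $e\ge1$, a uniformly random descending path from top to bottom uses any given edge with probability at least
$$\frac1{e\max_l\binom{e-1}{l}}=\Omega\Bigl(\frac1{2^e\sqrt n}\Bigr).$$
So this cube has $O(2^e\sqrt n\log^2n)$ critical edges. Summing over all cubes gives $O(q^n\sqrt n\log^2n)$ critical sites, as required.
\end{proof}

We can now combine the bounds.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
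Apply Theorem~\ref{thm:code} and Lemma~\ref{lem:count}, and let $\beta$ increase to $\min\{1-\delta,1/(qH_q)\}$. This gives codes of rate $R_q(1-\delta)-o(1)$ with $L=1$ and the stated decoder. Any $L$ words form a code with $N=1$, so the lower bound in (a) follows. For the upper bound, all words with at least $k$ arches have the ball $\Sigma^k$, so a code contains at most $L$ of them. By Theorem~\ref{thm:balls} with $j=1$, there are at most $q^{nR_q(1-\delta)+o(n)}$ other words.

If $\delta<\delta_q$, we may take $\beta=1/(qH_q)$ in Theorem~\ref{thm:code}, which gives redundancy $O(\log n)$. The other inequality in (b) follows from Theorem~\ref{thm:log}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
By passing to subsequences, it suffices to treat sequences $k=k(n)$ for which all the limits $\alpha_j=\lim(k/j)^j/n$ exist in $[0,\infty]$. If $\alpha_1=\dots=\alpha_{q-1}=0$, the stated sum tends to zero, and so does the rate, by Theorem~\ref{thm:balls} with $j=q-1$. Otherwise let $j$ be the least index with $\alpha_j>0$. Then $k^{j-1}=o(n)$, and $\alpha_i=\infty$ for $i>j$, so the sum tends to $R_{q-j+1}(\alpha_j)$. The upper bound follows from Theorem~\ref{thm:balls}, because at most $L=q^{o(n)}$ codewords share a ball. The lower bound follows from Theorem~\ref{thm:code} and Lemma~\ref{lem:count} if $j=1$, and from Theorem~\ref{thm:short} if $j\ge2$.
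\end{proof}

\section{Conclusion and Open Problems}
We have found the best rate at which reconstruction over the deletion channel is possible when the number of outputs is unrestricted, for every fixed alphabet and every number of deletions. For a fixed positive fraction of deletions, the optimal redundancy is logarithmic below $\delta_q=1-1/(qH_q)$ and linear above it. Our two logarithmic bounds have different constants.

\medskip\noindent
\textbf{Question 1.} For $0<\delta<\delta_q$, what is the coefficient of $\log_qn$ in the optimal redundancy? What is the order of the redundancy at $\delta=\delta_q$?

\medskip
The size of a deletion ball can be computed by dynamic programming, but our checksum class is selected by the pigeonhole principle.

\medskip\noindent
\textbf{Question 2.} For $0<\delta<\delta_q$, is there a reconstruction code with redundancy $O(\log n)$ and a deterministic polynomial-time encoder?

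\end{document}
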